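# LIMIT LAWS FOR TWO-STAGE CONDITIONAL MAXIMUM LIKELIHOOD ESTIMATORS WITHOUT IDENTIFICATION OR RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vuong (1984) obtained the limit law of two-stage conditional maximum likelihood (2SCML) estimators when the pseudo-true value is unique, interior and nonsingular. We show that in analytic models a limit law exists without any of these conditions. Under every distribution satisfying a moment bound, each subanalytic function of the estimator either vanishes with probability tending to one or has a nonzero limit in distribution after scaling by a rational power of the sample size. We also give a nonlinear counterpart of asymptotic linearity, and a confidence interval that requires no knowledge of the rate or the limit. Analyticity cannot be weakened to infinite differentiability.

## 1. INTRODUCTION

Maximum likelihood theory for misspecified models (White (1982)) was extended by Vuong (1984) to estimators that maximize two factors of a conditional likelihood in turn. His Theorem 1 gives consistency and asymptotic normality. Like the general two-step theory of Newey and McFadden (1994), it requires a unique pseudo-true value, interior to the parameter space, with nonsingular Hessians. Under misspecification these are restrictions on the unknown distribution of the data.

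Later work has treated particular failures of these conditions. Geyer (1994), Andrews (1999), Davis, Drusvyatskiy and Jiang (2024) and Brunel (2025) allow constraints to bind, but their limit laws retain a nondegeneracy condition. Sargan (1983), Rotnitzky et al. (2000) and Dovonon and Hall (2018) allow specified kinds of rank deficiency. Radchenko (2008) and Eltzner and Huckemann (2019) derive nonstandard limits from an assumed expansion of the criterion. Nguyen, Westerhout and Guo (2026) obtain rate bounds, and the limit of the optimal value, without smoothness.

The closest results use algebraic geometry. Drton (2009) treats likelihood ratios for semialgebraic hypotheses inside a regular model. Watanabe (2009) allows arbitrary singularities in analytic one-stage models, and obtains limits for the maximized likelihood when the model contains the truth. Watanabe (2010) shows that the laws of that theory can fail when singularity and misspecification occur together. We know of no result asserting that a rate and a limit law exist in general, even with one stage.

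This paper proves such a result for any number of stages. The pseudo-true values may form a continuum, lie on the boundary, and be degenerate to any order. In exchange, the log-likelihoods are assumed analytic and the parameter space subanalytic.

The main step is an exact reduction: near almost every realization of the limiting noise, any small change of the noise moves the estimator to a point also reached by changing finitely many fixed coefficients. The use of finitely generated ideals is borrowed from singular learning theory (Watanabe (2009)). The use of generic finite-dimensional perturbations follows semialgebraic optimization (Drusvyatskiy, Ioffe and Lewis (2016)).

Section 2 gives the assumptions and Section 3 the main theorem. Section 4 considers consistent estimators, Section 5 inference, and Section 6 examples. Section 7 concludes. Proofs are in the Appendix.

## 2. NOTATION AND BASIC ASSUMPTIONS

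Let $Z=(Y,X)$ and $\theta=(\alpha,\beta)\in\Theta\subset\mathbb R^d$. The model writes the density of $Y$ given $X$ as $f_1(z;\alpha)f_2(z;\alpha,\beta)$, where one factor is a marginal density and the other a conditional density. The first stage fits $f_1$ and the second fits $f_2$.

Without identification there may be ties, and arbitrary choices among them can destroy any limit. We treat the rule for breaking ties as a sequence of further stages. Consider criteria
$$\hat L_j(\theta)=\frac1n\sum_{i=1}^n\ell_j(Z_i,\theta)+\rho_j(\theta),\qquad j=1,\dots,k,$$
and put
$$\hat\Theta_0=\Theta,\qquad \hat\Theta_j=\operatorname*{argmax}_{\hat\Theta_{j-1}}\hat L_j .$$
We take $k>d$ and let the last $d$ criteria be the coordinates of $\theta$, with $\ell_j=0$. Then $\hat\Theta_k$ is a single point $\hat\theta_n$, the *lexicographic maximizer*. The $k$ successive maxima are the *stage values*.

The 2SCML estimator has $\ell_1=\log f_1$, $\ell_2=\log f_2$, $\rho_1=\rho_2=0$ and $k=d+2$. Other tie-breaking criteria may be inserted anywhere, in particular between the two likelihood stages.

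A set or function is called *definable* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ (van den Dries and Miller (1996)). This class contains all semialgebraic sets and functions, and the restrictions of analytic functions to compact definable sets.

**ASSUMPTION A1:** The $Z_i$ are independent with common distribution $P$.

**ASSUMPTION A2:** $\Theta$ is nonempty, compact and definable. Each $\rho_j$ is continuous and definable.

**ASSUMPTION A3:** There is a bounded open set $D\subset\mathbb C^d$ containing $\Theta$ such that each $\ell_j(z,\theta)$ is measurable in $z$, holomorphic in $\theta\in D$, and real for real $\theta$. Moreover $\sup_D|\ell_j(z,\cdot)|\le M(z)$, with $\mathrm E\,M(Z)^2<\infty$.

The moment bound is the only restriction on $P$. The set $\Theta$ need not be a product, and its sections need not vary continuously.

## 3. ASYMPTOTIC PROPERTIES OF 2SCML ESTIMATORS

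Let $\mathcal H$ be the separable real Hilbert space of $k$-tuples of square-integrable holomorphic functions on $D$ that are real at real points. Convergence in $\mathcal H$ implies locally uniform convergence of all derivatives. Write $\ell(z)=(\ell_j(z,\cdot))_{j\le k}$. The Hilbert space central limit theorem gives
$$G_n=n^{-1/2}\sum_{i=1}^n\{\ell(Z_i)-\mathrm E\,\ell(Z)\}\Rightarrow G,$$
where $G$ is centered Gaussian. Let $\mathcal E$ be the closure of the range of its covariance operator. This is the support of $G$, and $G_n\in\mathcal E$ almost surely.

Put $F_j=\mathrm E\,\ell_j(Z,\cdot)+\rho_j$. For $g\in\mathcal E$, let $\vartheta(g)$ be the lexicographic maximizer of $F+g$. Thus
$$\hat\theta_n=\vartheta(n^{-1/2}G_n).$$

Let $\tau:\Theta\to\mathbb R$ be definable, for example a coefficient minus its pseudo-true value. It need not be continuous or bounded. For fixed $g$, the function $\varepsilon\mapsto\tau(\vartheta(\varepsilon g))$ is definable. If it vanishes for all small $\varepsilon>0$, put $p(g)=\infty$ and $a(g)=0$. Otherwise, by fact (D3) of the Appendix,
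$$\tau(\vartheta(\varepsilon g))\sim a(g)\,\varepsilon^{p(g)}\qquad(\varepsilon\downarrow0),$$
with $p(g)$ rational and $a(g)\ne0$. Define
$$R=p(G)/2,\qquad W=a(G).$$

**THEOREM 1 (Limit Laws under Arbitrary Misspecification):** *Given Assumptions A1–A3, $\hat\theta_n$ is measurable and converges in distribution. On a probability space carrying $G$, there are $\theta_n$ distributed as $\hat\theta_n$ such that, for every definable $\tau$:*

*(a) almost surely, $n^R\tau(\theta_n)\to W\ne0$ on $\{R<\infty\}$, and $\tau(\theta_n)=0$ for all large $n$ on $\{R=\infty\}$;*

*(b) $R$ belongs almost surely to a nonrandom finite subset of $\mathbb Q\cup\{\infty\}$;*

*(c) the law of $W$ on the event $\{R\notin\{0,\infty\}\}$ is absolutely continuous.*

*Consequently, either $\Pr(\tau(\hat\theta_n)=0)\to1$, or there is a unique rational $r$ such that $n^r\tau(\hat\theta_n)$ converges in distribution to a limit that is not almost surely zero. This $r$ is the smallest value that $R$ takes with positive probability, and*
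$$n^r\tau(\hat\theta_n)\Rightarrow W\,1\{R=r\}.$$

The convergence is joint for any finite set of functions $\tau$, each at its own rate. Under Vuong's conditions, a centered coefficient with positive asymptotic variance has $R=1/2$ and $W$ normal.

The theorem also says how to find the limit. One replaces $G_n$ by $G$ and computes the leading term of a deterministic perturbation problem. This replacement is valid even when $\vartheta$ is discontinuous and the leading term is of arbitrarily high order.

## 4. ASYMPTOTIC REPRESENTATION OF CONSISTENT ESTIMATORS

The limit in Theorem 1 is a functional of the whole process $G$. When the estimator is consistent, finitely many sample moments suffice.

**THEOREM 2 (Reduction to Finitely Many Moments):** *Given Assumptions A1–A3, suppose that $\hat\theta_n$ converges in probability to a constant $\theta^*$. Then there are an integer $m$, a definable map $\Phi:\mathbb R^m\to\Theta$, and an $m$-vector $\psi(Z)$ with mean zero and finite nonsingular covariance, with the following property. For each $\delta>0$, with probability tending to one,*
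$$\hat\theta_n=\Phi\Big(\frac1n\sum_{i=1}^n\psi(Z_i)+v\Big)\quad\text{for some }|v|\le\delta n^{-1/2}.$$
*For every definable $\tau$, the pair $(R,W)$ is almost surely a definable function of a vector $\xi\sim N(0,\operatorname{Var}\psi)$.*

Thus the usual linear representation extends to all consistent cases, provided that the linear map is replaced by a subanalytic one.

## 5. CONFIDENCE INTERVALS AND TESTS FOR MODEL MISSPECIFICATION

Suppose that $\hat\tau_n=\tau(\hat\theta_n)$ converges in probability to a constant $\tau^*$. This does not require $\theta$ to be identified. For 2SCML on a product space, it follows from the uniform law of large numbers whenever $\tau$ is continuous and constant over the pairs in which $\alpha$ maximizes $F_1$ and $\beta$ maximizes $F_2(\alpha,\cdot)$.

We use subsampling with an estimated rate, as in Bertail, Politis and Romano (1999). They assume that a rate and a limit exist, which Theorem 1 now supplies. Since the exponent is rational, it can be recovered exactly by rounding, in the spirit of Cover (1973).

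Choose integers $b=b_n\to\infty$ with $\log b/\log n\to0$, and fix a level $c\in(0,1)$. Compute the estimates $\hat\tau_{b,i}$ on $\lfloor n/b\rfloor$ disjoint blocks of size $b$. Let $\hat q$ be the empirical $c$-quantile of $|\hat\tau_{b,i}-\hat\tau_n|$. Among fractions with denominator at most $\sqrt{\log b}$, let $\hat r$ be one nearest to $-\log\hat q/\log b$. Put
$$I_n=\big[\hat\tau_n-\hat q\,(b/n)^{\hat r},\ \hat\tau_n+\hat q\,(b/n)^{\hat r}\big],$$
with $I_n=\{\hat\tau_n\}$ if $\hat q=0$.

**THEOREM 3 (Confidence Intervals):** *Given Assumptions A1–A3, suppose that $\hat\tau_n\to\tau^*$ in probability, and let $R$ correspond to $\tau-\tau^*$. Let $c$ differ from the finitely many numbers $\Pr(R\ge r)$, $r\in\mathbb Q\cup\{\infty\}$.*

*(a) If $c>\Pr(R=\infty)$, then $\Pr(\tau^*\in I_n)\to c$.*

*(b) If $c<\Pr(R=\infty)$, then $\liminf\Pr(\tau^*\in I_n)\ge c$.*

The exceptional levels can be avoided by drawing $c$ uniformly from a short interval above the desired level, independently of the data.

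Specification tests involve several estimators together with estimated covariance matrices. These are covered by adding stages.

**COROLLARY (Test Statistics):** *Consider finitely many estimators satisfying Assumptions A1–A3 on the same sample. Let $T_n$ be a fixed definable function of these estimators and of finitely many sample averages, evaluated at them, of functions satisfying A3. Then either $\Pr(T_n=0)\to1$, or $n^rT_n$ has a nonzero limit in distribution for a unique rational $r$. Theorem 3 applies to $T_n$ whenever it has a constant probability limit.*

By Cauchy's estimates, derivatives of the $\ell_j$ satisfy A3 on a smaller domain. Products of two derivatives do so if $\mathrm E\,M^4<\infty$, and the Moore–Penrose inverse is semialgebraic. The corollary therefore covers the Hausman (1978) quadratic form comparing 2SCML with full maximum likelihood, with no condition on the rank of the estimated covariance matrix. It also covers Wald and likelihood ratio statistics, after division by $n$.

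## 6. EXAMPLES

**Example 1:** Let $\Theta$ be compact and semialgebraic, with covariance matrices uniformly positive definite. Assumption A3 then holds for the Gaussian linear simultaneous equations model when the data have fourth moments. It holds for the Tobit model when, in addition, the regressors are bounded, and for logit and simultaneous probit models with bounded data. In each case the log-likelihood is at most quadratic in the unbounded variables, with coefficients jointly analytic in $\theta$ and the bounded variables. Theorem 1 therefore applies even if instruments are irrelevant, regressors are collinear, or constraints bind.

**Example 2:** Let the model be $Y_1\sim N(\alpha,1)$ and $Y_2\mid Y_1\sim N(u(\alpha,\beta)^2,1)$ on $[-1,1]\times[0,1]$, where $u$ is a polynomial. Suppose that in fact $Y_1$ and $Y_2$ are independent normal variables with means $0$ and $-1$. With probability tending to one, $\hat\alpha=\bar Y_1$ and $\bar Y_2<0$, so that $\hat\beta$ minimizes $|u(\hat\alpha,\cdot)|$.

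If $u=\beta^{2j}-\alpha^{2i}$, then $\hat\beta=|\hat\alpha|^{i/j}$ and $r=i/(2j)$. Thus every positive rational rate occurs.

If $u=(\beta-\alpha)(\beta^2+\alpha)$, then $\hat\beta=\hat\alpha$ for $\hat\alpha>0$ and $\hat\beta=|\hat\alpha|^{1/2}$ for $\hat\alpha<0$. Here $R$ equals $1/2$ or $1/4$, each with probability one half. The exponent can therefore be random.

**Example 3:** Theorem 1 fails for infinitely differentiable models. Let $Y\sim N(\mu(\alpha),1)$ on $[-1,1]$, with true value $\alpha=0$, where $\mu(0)=0$ and
$$\mu(\alpha)=e^{-1/\alpha}\quad(\alpha>0),\qquad \mu(\alpha)=-e^{-(3+\sin\log|\alpha|)/|\alpha|}\quad(\alpha<0).$$
This function is $C^\infty$ and strictly increasing. With probability tending to one, $\hat\alpha=\mu^{-1}(\bar Y)$. Also $-\log|\bar Y|=\frac12\log n+O_p(1)$.

Let $x_n>0$ solve $(3+\sin\log x_n)/x_n=\frac12\log n$. Then $\frac12(\log n)\hat\alpha$ equals $1+o_p(1)$ on $\{\bar Y>0\}$ and $-(3+\sin\log x_n)+o_p(1)$ on $\{\bar Y<0\}$. Its subsequential limits put equal mass at $1$ and at $-v$, for every $v\in[2,4]$. Hence no sequence of scale factors gives $\hat\alpha$ a nonzero limit law.

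## 7. CONCLUSION

In analytic models, uniqueness, interiority and nonsingularity are not needed for an exact rate, a limit law or an asymptotically valid confidence interval. The results hold for each fixed distribution, and no uniformity in $P$ is claimed. The exponent is characterized and consistently estimated, but not given in closed form. Assumption A3 generally excludes logit and probit models with unbounded regressors.

## APPENDIX

### Preliminaries

We use the following published facts. For (D1) and (D2), see van den Dries (1998, Chapters 3, 4 and 7). For (D3), see Miller (1994) and van den Dries and Miller (1996, Section 5).

**(D1)** First-order formulas in definable sets define definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. The finite members of a definable family have bounded cardinality. A definable set splits into finitely many definable $C^1$ manifolds, on each of which finitely many given definable functions are $C^1$. In particular, for a definable subset of $\mathbb R^m$, being null, having empty interior and having dimension less than $m$ are equivalent.

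**(D2)** If $A$ is definable and nonempty, then $\dim(\bar A\setminus A)<\dim A$. In a definable family, the parameters whose fibres have dimension $i$ form a definable set $S$, and the part of the family over $S$ has dimension $i+\dim S$.

**(D3)** If $u(\varepsilon,x)$ is definable, there is a finite set of rationals with the following property. For each $x$, either $u(\varepsilon,x)=0$ for all small $\varepsilon>0$, or $\varepsilon^{-p}u(\varepsilon,x)$ has a finite nonzero limit for some $p$ in that set.

We need one consequence of these facts.

**(D4)** If a definable $u(\varepsilon,x)$ converges pointwise to a finite limit $u_0(x)$ on a definable open set, then the convergence is locally uniform off a closed null set.

To prove this, let $\varepsilon_i(x)>0$ be the supremum of the $\varepsilon'\le1$ such that $|u(\varepsilon,x)-u_0(x)|\le1/i$ for all $\varepsilon<\varepsilon'$. At almost every $x$, the definable functions $u_0,\varepsilon_1,\varepsilon_2,\dots$ are all continuous. At such a point, $u(\varepsilon,x')\to u_0(x)$ as $(\varepsilon,x')\to(0,x)$. The set where this joint convergence fails is definable and null, so its closure is null.

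For sets $A_\varepsilon$, let $\lim_\varepsilon A_\varepsilon$ be the closed set of cluster points of sequences $x_i\in A_{\varepsilon_i}$ with $\varepsilon_i\downarrow0$. For sets indexed by $\eta\in(0,1)^{k-1}$, put
$$\operatorname{Lim}A_\eta=\lim_{\eta_{k-1}}\cdots\lim_{\eta_1}A_\eta .$$
A property holds *eventually* if it holds for all small $\eta_{k-1}$, then all small $\eta_{k-2}$, and so on down to $\eta_1$, each threshold depending on the values already chosen. The next two statements hold for a single limit, and hence for $\operatorname{Lim}$ by iteration.

**(L1)** A compact set disjoint from the limit is eventually disjoint from the sets of the family.

**(L2)** If the family is definable and its members eventually have dimension at most $q$, then the limit is definable, also in any further parameters, and has dimension at most $q$.

The first follows from compactness. For the second, the total space over small parameter values has dimension at most $q+1$, and the limit lies in its frontier, so (D2) applies.

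We also use the elementary identity, valid for continuous $u,v$ on a compact set,
$$\lim_{\eta\downarrow0}\eta^{-1}\{\max(u+\eta v)-\max u\}=\max_{\operatorname{argmax}u}v. \tag{1}$$
By (1) and induction on $j$, the maximum of $v$ over the points surviving $j$ stages of $F+g$ is Borel in $(g,v)$. Hence $\vartheta$ is Borel, and so are $p$ and $a$.

If $\mathcal E=\{0\}$, the estimator is constant and the theorems are trivial. Otherwise let $e_1,e_2,\dots$ be an orthonormal basis of $\mathcal E$ consisting of eigenvectors of the covariance operator. The coordinates of $G$ in this basis are independent nondegenerate normal variables.

For a $k$-tuple $g$ and weights $w$, write
$$g_w=\sum_jw_jg_j,\qquad \Delta g(w,\theta,\theta')=g_w(\theta)-g_w(\theta').$$
Let $K=[0,1]^k\times\Theta\times\Theta$. Following the classical scalarization of lexicographic problems, we use the weights
$$w(\eta)=(1,\ \eta_1,\ \eta_1\eta_2,\ \dots,\ \eta_1\cdots\eta_{k-1}),$$
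which tend to $w^0=(1,0,\dots,0)$ as $\eta_1\downarrow0$.

### Lemmas

The first lemma shows that finitely many directions of the noise control all the others.

**LEMMA 1:** *There are $m\ge1$ and $C<\infty$ such that, with $e=(e_1,\dots,e_m)$, every $g\in\mathcal E$ satisfies the following.*

*(a) Near each point of $K$, $\Delta g=\sum_{i\le m}\chi_i\,\Delta e_i$ for some real-analytic functions $\chi_i$.*

*(b) $|\Delta g|\le C\|g\|\,|\Delta e|$ on $K$.*

**Proof:** An increasing sequence of coherent ideal sheaves on a complex manifold is stationary on each compact set (Grauert and Remmert (1984, Chapter 5)). Apply this on $\mathbb C^k\times D\times D$ to the sheaves generated by $\Delta e_1,\dots,\Delta e_i$. We obtain $m$ such that, at every $x\in K$, the ideal $I_x$ of germs generated by $\Delta e_1,\dots,\Delta e_m$ contains every $\Delta e_i$.

Let $\mathfrak m_x$ be the maximal ideal at $x$. By Krull's intersection theorem, every ideal $J$ of germs equals $\bigcap_N(J+\mathfrak m_x^N)$. Membership in $J+\mathfrak m_x^N$ is a linear condition on finitely many Taylor coefficients. Therefore
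$$\{g\in\mathcal E:\Delta g\in J\}\ \text{ is a closed subspace.} \tag{2}$$
For $J=I_x$ this subspace contains the basis, so it equals $\mathcal E$. Taking real parts of the coefficients at real points gives (a).

Fix $x\in K$. The sets
$$\{g:\ |\Delta g|\le N|\Delta e|\text{ at all points of }K\text{ within }1/N\text{ of }x\},\qquad N=1,2,\dots,$$
are closed, convex and symmetric, and by (a) they cover $\mathcal E$. By Baire's theorem one of them contains a ball about zero. This gives (b) near $x$, and compactness gives it on $K$. Q.E.D.

Fix $\tau$, and write $s\cdot e=\sum_is_ie_i$. For given $g$ and $\varepsilon$, put
$$f^s=F/\varepsilon+g+s\cdot e,\qquad \theta_\varepsilon(s)=\vartheta(\varepsilon(g+s\cdot e)),\qquad V_\eta(s)=\max_\Theta f^s_{w(\eta)}.$$
Thus $\theta_\varepsilon(s)$ is the lexicographic maximizer of $f^s$. Let $U_1(s),\dots,U_k(s)$ be its stage values.

Call $g$ *good* if there is a closed ball $B=\{|s|\le\delta_0\}$, with $\delta_0>0$, on which the following hold.

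**(G1)** For all small $\varepsilon$, the $U_j$ are continuous on $B$, and eventually $V_\eta$ is differentiable at every point of $B$.

**(G2)** As $\varepsilon\downarrow0$, $\theta_\varepsilon$ converges uniformly on $B$ to a $C^1$ map $\theta_0$.

**(G3)** $p(g+s\cdot e)=p(g)$ on $B$. If $p(g)<\infty$, then $\varepsilon^{-p(g)}\tau(\theta_\varepsilon(s))$ converges uniformly on $B$ to $a(g+s\cdot e)$, which is $C^1$ in $s$. If $p(g)=\infty$, then $\tau\circ\theta_\varepsilon=0$ on $B$ for all small $\varepsilon$.

The last $d$ stage values are the coordinates of $\theta_\varepsilon/\varepsilon$, so (G1) makes $\theta_\varepsilon$ continuous on $B$.

**LEMMA 2:** *For every $g_0\in\mathcal E$, the point $g_0+t\cdot e$ is good for all $t$ outside a closed null subset of $\mathbb R^m$.*

**Proof:** Take $g=g_0$ in the definitions above. All the resulting functions are definable in $(\varepsilon,\eta,s)$. For fixed $(\varepsilon,\eta)$, the set of $s$ where $V_\eta$ is not differentiable, or some $U_j$ is discontinuous, has dimension less than $m$. Apply $\operatorname{Lim}$ and then $\lim_\varepsilon$ to these sets. By (L2) the result is closed and null. By (L1), condition (G1) holds on a ball about any point outside it.

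A bounded definable function of $\varepsilon$ has a limit at zero, so (D4) and (D1) give (G2) off a closed null set. By (D3), the function $p(g_0+t\cdot e)$ has finitely many level sets, each definable. On their interiors apply (D4) and (D1) to $\varepsilon^{-p}\tau\circ\theta_\varepsilon$, or to the indicator of $\{\tau\circ\theta_\varepsilon\ne0\}$ when $p=\infty$. This gives (G3). Q.E.D.

In the next two lemmas, $g$ is good and $\varepsilon$ is small enough for (G1).

**LEMMA 3:** *Let $\gamma_j(\eta_j,\dots,\eta_{k-1})\ge0$ satisfy $\gamma_j/\eta_j\to\gamma_{j+1}$ as $\eta_j\downarrow0$, with $\gamma_k=0$. Put*
$$A_\eta=\{(s,\theta)\in B\times\Theta:\ V_\eta(s)-f^s_{w(\eta)}(\theta)\le\gamma_1\}.$$
*Then $\operatorname{Lim}A_\eta$ is contained in the graph of $\theta_\varepsilon$.*

**Proof:** For a $k$-tuple $v$, define $v_{[k]}=v_k$ and $v_{[j]}=v_j+\eta_jv_{[j+1]}$, so that $v_{[1]}=v_{w(\eta)}$. The functions $u_j(s,\theta)=U_j(s)-f_j^s(\theta)$ are continuous on $B\times\Theta$. We claim that, after the first $j-1$ limits, every pair satisfies
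$$u_1=\dots=u_{j-1}=0,\qquad u_{[j]}\le\gamma_j .$$
For $j=1$ this holds because $V_\eta(s)\ge f^s_{w(\eta)}(\theta_\varepsilon(s))=U_{[1]}(s)$.

Suppose the claim holds for $j<k$. The equalities mean that $\theta$ survives $j-1$ stages of $f^s$, so $u_j\ge0$. From $u_j+\eta_ju_{[j+1]}\le\gamma_j$ we obtain $u_j=O(\eta_j)$ and $u_{[j+1]}\le\gamma_j/\eta_j$. Letting $\eta_j\downarrow0$ gives the claim for $j+1$.

For $j=k$ the claim gives $0\le u_k\le0$, so $\theta=\theta_\varepsilon(s)$. Q.E.D.

We can now prove the exact reduction.

**LEMMA 4:** *Let $h\in\mathcal E$, $0\le\delta\le\delta_0$ and $\hat\theta=\vartheta(\varepsilon(g+h))$. Suppose that*
$$|\Delta h(w,\hat\theta,\theta)|\le\delta\,|\Delta e(w,\hat\theta,\theta)| \tag{3}$$
*for all $w\in[0,1]^k$ near $w^0$ and all $\theta\in\Theta$ in a neighborhood of $\theta_\varepsilon(B)$. Then $\hat\theta=\theta_\varepsilon(s)$ for some $|s|\le\delta$.*

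**Proof:** By Lemma 3 with all $\gamma_j=0$, and by (L1), eventually every maximizer of $f^s_{w(\eta)}$ with $s\in B$ lies in the given neighborhood. Eventually, too, $w=w(\eta)$ is near $w^0$ and $V_\eta$ is differentiable on $B$. Fix such an $\eta$.

Let $s$ minimize $V_\eta(s)-f_w^s(\hat\theta)$ over $|s|\le\delta$, and let $\theta$ maximize $f^s_w$. Put $v=\Delta e(w,\hat\theta,\theta)$. The affine function $s'\mapsto f_w^{s'}(\theta)$ supports $V_\eta$ at $s$, so the function being minimized has gradient $-v$ there. The first-order condition on the ball gives $s\cdot v=\delta|v|$.

Put $L=f^0+h$. By (3),
$$\begin{aligned}
V_\eta(s)-f^s_w(\hat\theta)&=f^0_w(\theta)-f^0_w(\hat\theta)-\delta|v|\\
&\le L_w(\theta)-L_w(\hat\theta)\ \le\ \max_\Theta L_w-L_w(\hat\theta).
\end{aligned} \tag{4}$$
Let $\Theta_j$ be the set surviving $j$ stages of $L$, and define
$$\gamma_j=\max_{\Theta_{j-1}}L_{[j]}-L_{[j]}(\hat\theta).$$
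Since $\hat\theta$ is the lexicographic maximizer of $L$, identity (1) shows that these $\gamma_j$ satisfy the hypothesis of Lemma 3.

By (4), $A_\eta$ eventually meets the compact set $\{|s|\le\delta\}\times\{\hat\theta\}$. By (L1), so does $\operatorname{Lim}A_\eta$. Lemma 3 completes the proof. Q.E.D.

Combining Lemmas 1(b) and 4, for good $g$, all small $\varepsilon$, and all $h$ with $C\|h\|\le\delta_0$,
$$\vartheta(\varepsilon(g+h))=\theta_\varepsilon(s)\quad\text{for some }|s|\le C\|h\|. \tag{5}$$

Fact (D3) gives finitely many exponents on each finite-dimensional slice of $\mathcal E$. The last lemma shows that one finite set serves for the good points of all slices.

**LEMMA 5:** *There is a finite set $\mathcal R\subset\mathbb Q$ such that $p(g)\in\mathcal R\cup\{\infty\}$ for every good $g$.*

**Proof:** *Step 1: a family of sets not depending on $g$.* Split $\Theta$ into finitely many definable $C^1$ manifolds on which all the $F_j$ are $C^1$. Let $\Gamma_{\varepsilon,\eta}$ be the set of $(\theta,t)\in\Theta\times\mathbb R^m$ such that $\theta$ is a critical point of $(F/\varepsilon+t\cdot e)_{w(\eta)}$ on the manifold containing it.

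To count dimensions, use $(w_2,\dots,w_k)$ as coordinates in place of $\eta$. Fix $\theta$ in a manifold of dimension $q$, and fix $\varepsilon$, $t$ and all but the last $d$ weights. The last $d$ criteria are the coordinates of $\theta$, so criticality confines the last $d$ weights to an affine space of dimension $d-q$. The total space of the family therefore has dimension at most
$$q+1+m+(k-1-d)+(d-q)=m+k.$$

By (D2), the set of $(\varepsilon,\eta)\in(0,1)^k$ with $\dim\Gamma_{\varepsilon,\eta}>m$ is definable and null. For all small $\varepsilon$ it is eventually avoided. Otherwise, applying (D1) one variable at a time, it would eventually contain $(\varepsilon,\eta)$ for all small $\varepsilon$, and would have positive measure by Fubini's theorem.

By (L2), the definable family $\Gamma_\varepsilon=\operatorname{Lim}\Gamma_{\varepsilon,\eta}$ thus satisfies $\dim\Gamma_\varepsilon\le m$ for small $\varepsilon$.

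*Step 2: the set $\mathcal R$.* Let $\pi$ select $m$ of the $d+m$ coordinates. For small $\varepsilon$, the points $x$ for which $\Gamma_\varepsilon\cap\pi^{-1}(x)$ is infinite form a set of dimension less than $m$. By (L1) and (L2), for almost every $x$ this fibre is finite for all small $\varepsilon$.

By (D1), the values of $\tau(\theta)$ on the finite fibres are listed by finitely many definable functions $v_{\pi,i}(\varepsilon,x)$, set to zero where undefined. Let $\mathcal R$ collect the exponents that (D3) assigns to these functions, over all $\pi$ and $i$.

*Step 3: maximizers lie in $\Gamma_\varepsilon$.* Let $g$ be good, with $p(g)<\infty$. Apply Lemma 1(a) at $(w^0,\theta_0(0),\theta_0(0))$, and differentiate in $\theta$ at $\theta'=\theta$. This gives an analytic vector $\chi(w,\theta)$ such that, near $(w^0,\theta_0(0))$,
$$\nabla g_w(\theta)=\sum_{i\le m}\chi_i(w,\theta)\,\nabla(e_i)_w(\theta).$$
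Hence, for $(w(\eta),\theta)$ in this neighborhood, if $\theta$ maximizes $f^s_{w(\eta)}$ then
$$\big(\theta,\ s+\chi(w(\eta),\theta)\big)\in\Gamma_{\varepsilon,\eta}.$$

Shrink $B$ and take $\varepsilon$ small, so that $\theta_\varepsilon(B)$ is close to $\theta_0(0)$. For fixed $s\in B$, Lemma 3 and (L1) show that the maximizers of $f^s_{w(\eta)}$ eventually lie in any given neighborhood of $\theta_\varepsilon(s)$. So $\Gamma_{\varepsilon,\eta}$ eventually meets every ball about
$$\Psi_\varepsilon(s)=\big(\theta_\varepsilon(s),\ s+\chi(w^0,\theta_\varepsilon(s))\big).$$
Since $\Gamma_\varepsilon$ is closed, (L1) gives $\Psi_\varepsilon(s)\in\Gamma_\varepsilon$.

*Step 4: comparison of exponents.* The continuous maps $\Psi_\varepsilon$ converge uniformly on $B$ to a $C^1$ map $\Psi_0$. This map has the $C^1$ left inverse $(\theta,t)\mapsto t-\chi(w^0,\theta)$, so its derivative has rank $m$. After shrinking $B$ again, some $\pi\circ\Psi_0$ is a diffeomorphism onto its image. By Brouwer's theorem, $\pi\Psi_\varepsilon(B)$ contains a fixed nonempty open set for all small $\varepsilon$.

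Choose $x$ in this open set with finite fibres, as in Step 2. Choose $s_\varepsilon\in B$ with $\pi\Psi_\varepsilon(s_\varepsilon)=x$. Then $\tau(\theta_\varepsilon(s_\varepsilon))=v_{\pi,i}(\varepsilon,x)$ for some $i$, which we may take constant along a sequence $\varepsilon\downarrow0$. By (G3), the absolute value of the left side lies between two positive multiples of $\varepsilon^{p(g)}$. Hence $p(g)\in\mathcal R$. Q.E.D.

### Proof of Theorem 1

Let $g$ be good. By (5) and (G3), as $(\varepsilon,g')\to(0,g)$ in $(0,1)\times\mathcal E$,
$$\begin{cases}\varepsilon^{-p(g)}\tau(\vartheta(\varepsilon g'))\to a(g)&\text{if }p(g)<\infty,\\ \tau(\vartheta(\varepsilon g'))=0\ \text{ near }(0,g)&\text{if }p(g)=\infty.\end{cases} \tag{6}$$
The set of $g$ satisfying (6) is Borel. Indeed, for each rational exponent, the points where a finite joint limit exists form a $G_\delta$ set, and the second condition defines an open set.

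Write $G=G^\perp+t\cdot e$, where $t$ has a density on $\mathbb R^m$ and is independent of $G^\perp$. By Lemma 2 and Fubini's theorem, $G$ satisfies (6) almost surely. By Skorokhod's theorem we may realize $G_n\to G$ almost surely. Putting $\theta_n=\vartheta(n^{-1/2}G_n)$ gives (a).

For the coordinate functions, boundedness gives $R\ge0$. Thus $\theta_n$ converges almost surely, and $\hat\theta_n$ converges in distribution. Part (b) follows from Lemmas 2 and 5 and Fubini's theorem.

For (c), fix $g_0$. Consider the definable set of $t$ at which $p(g_0+t\cdot e)\notin\{0,\infty\}$ and the function $t\mapsto a(g_0+t\cdot e)$ has zero gradient. If this set were not null, it would have interior. There would then be a good $g$, with $p(g)\notin\{0,\infty\}$, such that $a(g+s\cdot e)$ is constant near $s=0$.

Taking $h=(\lambda-1)g$ in (5) and using (G3) would give $a(\lambda g)=a(g)$ for $\lambda$ near one. But the definition of $a$ gives $a(\lambda g)=\lambda^{p(g)}a(g)$, with $a(g)\ne0$. This is a contradiction.

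So $t\mapsto a(g_0+t\cdot e)$ is a $C^1$ submersion near almost every $t$ with $p(g_0+t\cdot e)\notin\{0,\infty\}$. Under a submersion, preimages of null sets are null. Fubini's theorem gives (c). The final assertion of the theorem follows from (a) and (b). Q.E.D.

### Proof of Theorem 2

First, every good $g$ has $\theta_0(0)=\theta^*$. Otherwise (5) and (G2) would keep $\vartheta(\varepsilon g')$ away from $\theta^*$ for all small $\varepsilon$ and all $g'$ in a nonempty open set $O\subset\mathcal E$. Since $\liminf\Pr(G_n\in O)\ge\Pr(G\in O)>0$, this would contradict consistency.

Let $x^*=(w^0,\theta^*,\theta^*)$ and
$$\mathcal E'=\{h\in\mathcal E:\Delta h\in\mathfrak m_{x^*}I_{x^*}\}.$$
This subspace is closed by (2). Evaluating the coefficients in Lemma 1(a) at $x^*$ shows that $\mathcal E=\mathcal E'+\operatorname{span}(e_1,\dots,e_m)$. Hence there is a continuous linear map $\Lambda:\mathcal E\to\mathbb R^m$ with
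$$\Lambda(s\cdot e)=s,\qquad g-(\Lambda g)\cdot e\in\mathcal E'.$$
The Baire argument of Lemma 1, applied in $\mathcal E'$, gives a constant $C'$ and a fixed neighborhood of $x^*$ in $K$ on which
$$|\Delta h(x)|\le C'\|h\|\,|x-x^*|\,|\Delta e(x)|\qquad(h\in\mathcal E'). \tag{7}$$

Set $\Phi(x)=\vartheta(x\cdot e)$, $\psi(Z)=\Lambda(\ell(Z)-\mathrm E\,\ell(Z))$ and $\xi=\Lambda G$. The vector $\xi=t+\Lambda G^\perp$ is nondegenerate normal. By Lemma 2, almost surely $(\xi+s)\cdot e$ is good for all small $s$. Taking $g=\xi\cdot e$ and shrinking $B$, we therefore have $\theta_\varepsilon\to\theta^*$ uniformly on $B$.

Work on the space used for Theorem 1, where $\theta_n\to\theta^*$ almost surely. Write
$$G_n-g=(\Lambda G_n-\xi)\cdot e+h_n,$$
where $\Lambda G_n\to\xi$ and the $h_n\in\mathcal E'$ are bounded. Fix a small $\delta>0$. By (7), for large $n$ the function $h=G_n-g$ satisfies $|\Delta h|\le\delta|\Delta e|$ on a neighborhood of $x^*$ that does not depend on $n$. Lemma 4, with $\varepsilon=n^{-1/2}$, then gives for large $n$
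$$\theta_n=\Phi\big(n^{-1/2}(\xi+s_n)\big),\qquad |s_n|\le\delta.$$

Since $\Lambda G_n\to\xi$ and $\delta$ is arbitrary, the representation follows. By (G3), $R=p(\xi\cdot e)/2$ and $W=a(\xi\cdot e)$, and these are definable in $\xi$ by (D3). Q.E.D.

### Proof of Theorem 3

By Theorem 1, $\Pr(\hat\tau_n=\tau^*)\to\Pr(R=\infty)$. Since $\hat\tau_n\in I_n$, this gives (b).

In case (a), there is a rational $r$ with $\Pr(R>r)<c<\Pr(R\ge r)$. By Theorem 1, $n^r|\hat\tau_n-\tau^*|$ converges in distribution on $[0,\infty]$. The limit equals $0$, $|W|$ or $\infty$ according as $R>r$, $R=r$ or $R<r$.

Consistency forces $R>0$ almost surely. By Theorem 1(c), the distribution function $J$ of this limit is therefore continuous on $(0,\infty)$. It follows that $\{J=c\}$ is a nonempty compact interval $[x_-,x_+]\subset(0,\infty)$.

The smallest value of $R$ is positive and $b=n^{o(1)}$, so $b^r|\hat\tau_n-\tau^*|\to0$ in probability. The blocks are independent and their number diverges. By Chebyshev's inequality, the empirical distribution function of $b^r|\hat\tau_{b,i}-\hat\tau_n|$ thus converges in probability to $J$ at each point of $(0,\infty)$. Hence
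$$\operatorname{dist}\big(b^r\hat q,\ [x_-,x_+]\big)\to0\quad\text{in probability}. \tag{8}$$

In particular, $-\log\hat q/\log b=r+O_p(1/\log b)$. If $r$ has denominator $j$, every other admissible fraction is at distance at least $1/(j\sqrt{\log b})$ from $r$. So $\Pr(\hat r=r)\to1$.

On the event $\{\hat r=r\}$, coverage means $n^r|\hat\tau_n-\tau^*|\le b^r\hat q$. By (8) and the continuity of $J$, its probability tends to $J(x_-)=J(x_+)=c$. Q.E.D.

### Proof of the Corollary

Take the product of the parameter spaces and concatenate the lists of criteria. For each averaged function $\kappa(z,\theta)$, adjoin a coordinate $v\in[-N,N]$, where $N>\sup_\theta|\mathrm E\,\kappa(Z,\theta)|$. Append the criterion given by the sample average of $v\kappa(z,\theta)-v^2/2$, and finally append all the coordinates.

The enlarged problem satisfies A1–A3. By the uniform law of large numbers, with probability tending to one each $\hat v$ equals the corresponding average at the estimators. Thus $T_n$ agrees, with probability tending to one, with a definable function of the enlarged estimator. Theorem 1 gives the limit law. The proof of Theorem 3 uses only the resulting distributional limits and the independence of the blocks, so it also applies. Q.E.D.
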